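# Range of Poisson statistics and Berry saturation in interacting l-bit models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the Poisson description extends along the spectrum of interacting systems with $L\to\infty$ two-valued integrals of motion (l-bits) and Gaussian random fields. The $N=2^L$ levels are unfolded with a low-pass filter whose bandwidth is a small power of $L$. For the phenomenological chain of many-body localization, with independent Gaussian couplings of decay length $\xi$, we locate the end of the Poissonian regime up to logarithmic factors. The $\delta_n$ statistic of a single sample is Brownian for exponentially large $n$ below $n_*=N/L^{1/2+1/(\xi\ln 2)}$, and it saturates above $n_*$. For arbitrary l-bit interactions of extensive variance, we prove the Poissonian law at all ranges $n=N^\nu$ with $0<\nu<2-1/\ln2$. This exponent is optimal: in the random-field Ising chain, for all but countably many larger $\nu<1$, the statistic is Brownian with a diffusion constant strictly below the Poissonian one. For Gaussian couplings of bounded range, it saturates exponentially below $\sqrt N$.

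## I. INTRODUCTION

According to Berry and Tabor [1], the levels of a generic integrable system are locally Poissonian. Berry [2] showed that this description has a finite range. Beyond a scale set by the shortest periodic orbit, the fluctuations stop growing and the spectrum is rigid. His argument relies on a classical limit, which spin-$1/2$ chains do not have.

Corps and Relaño [3] asked whether the levels of such systems can be independent over the whole spectrum. They used the $\delta_n$ statistic [4] and a plasma model [5] with independent spacings of variance $1/\eta$. In the disordered XXZ chain they found different values of $\eta$ at short and long range, and they traced the mismatch to the unfolding. They also considered a many-body version of Berry's saturation, but set it aside for lack of periodic orbits. This leaves open whether interacting integrable or localized spectra have *intrinsic* long-range correlations, and at which scale.

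The rigorous results that we know of concern the two extreme scales. Poisson statistics for a bounded number of levels is the local random energy conjecture [8], proved for classical spin systems in Refs. [9,10]. It also holds in the quantum sun model [11]. At the opposite end, Ref. [12] describes the sample-to-sample fluctuations of the macroscopic density, which unfolding removes. Between these scales, saturation has been observed in noninteracting embedded ensembles [13]. The form factor is also known to fluctuate strongly for free fermions [14] and in extended Floquet chains [15].

We answer the question for l-bit Hamiltonians with Gaussian disorder, the standard effective description of many-body localization [6,7]. Our main result concerns independent couplings that decay exponentially. There the Poissonian law extends to an inverse power of $L$ times the *entire* spectrum, and Berry saturation then sets in. The power is determined by the decay length. We also find the optimal range over which the Poissonian law holds for every interaction of extensive variance, and two different ways in which finite-range interactions break it.

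Several ideas are borrowed. The competition between rare large values and the number of available trials is that of Derrida's random energy model [16]. Counting domain walls between pairings of replicas is familiar from random circuits [17], and sorting replicas by rank follows Refs. [9,10].

Section II fixes the models and the statistics. Section III treats the localized chain, Sec. IV arbitrary interactions, and Sec. V interactions of finite range. Sections VI and VII contain the discussion and the conclusions. The longer proofs are in Appendices A–D.

## II. SPECTRAL STATISTICS

Let $\sigma\in\{\pm1\}^L$ list the eigenvalues of the l-bits, and put $\sigma_S:=\prod_{\ell\in S}\sigma_\ell$. We consider the $N=2^L$ energies

$$E_\sigma=U(\sigma)+\sum_{S\neq\emptyset}J_S\,\sigma_S .\tag{1}$$

Here $U$ is deterministic, and the $J_S$ are independent centered Gaussian variables of variances $v_S\geq0$. The fields are $\omega_\ell:=J_{\{\ell\}}$. We always assume

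$$v_{\{\ell\}}=1,\qquad v_S\le C,\qquad \sum_Sv_S\le CL,\qquad \frac1N\sum_\sigma U(\sigma)^2\le CL .\tag{2}$$

Positive constants $c,C$ are independent of $L$ and may change from line to line. Brackets $\langle\cdot\rangle$ denote expectation, and limits refer to $L\to\infty$.

Let $E_1<\dots<E_N$ be the ordered levels, $\mathcal N(E)$ their counting function, and $Z(t):=\sum_\sigma e^{itE_\sigma}$. As in a trace formula, we define the smooth density by the contribution of short times:

$$\overline\rho(E):=\frac1{2\pi}\int dt\,\kappa(t/t_0)Z(t)e^{-iEt},\qquad t_0:=L^b .\tag{3}$$

The exponent $b>0$ is fixed. The cutoff $\kappa$ is smooth and even, takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. We set

$$\overline{\mathcal N}(E):=\int_{-\infty}^E\overline\rho,\qquad \widetilde{\mathcal N}:=\mathcal N-\overline{\mathcal N},\qquad \varepsilon_j:=\overline{\mathcal N}(E_j).$$

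Thus a time $|t|\geq t_0$ enters $\widetilde{\mathcal N}$ with amplitude at most $|Z(t)/t|$. With probability tending to one, $\overline{\mathcal N}$ is increasing on any bulk region $|E|\le C\sqrt L$; see Eq. (A1).

For a given sample we draw $j$ uniformly from $\{1,\dots,N\}$ and define

$$\delta_m:=\varepsilon_{j+m}-\varepsilon_j-m,\tag{4}$$

with $\delta_m:=0$ if $j+m>N$.

**Definition.** The spectrum is *diffusive at range $n=n(L)$ with parameter $\eta$* if the following holds for all fixed $s_1,\dots,s_k\geq0$. The law of $(\delta_{\lfloor s_in\rfloor}/\sqrt n)_{i\le k}$, conditioned on the sample, converges weakly in probability to that of $(B(s_i)/\sqrt\eta)_{i\le k}$, where $B$ is a standard Brownian motion.

Independent spacings of variance $1/\eta$ have this property, and $\eta=1$ is the Poissonian case. Sampled at $M$ equidistant points and rescaled, the limit is a random walk with the mean power spectrum $1/[2\eta\sin^2(\pi k/M)]$ of Ref. [3].

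Three elementary facts will be used repeatedly. First, if $\sigma$ and $\sigma'$ differ at $r$ sites, then $E_\sigma-E_{\sigma'}$ has variance at least $4r$. Hence

$$\big|\langle|Z(t)|^2\rangle-N\big|\le N\big[(1+e^{-2t^2})^L-1\big].\tag{5}$$

Second, for $|t|\geq t_0$ the angles $\theta_\ell=t\omega_\ell \bmod 2\pi$ have a joint density between $1/2$ and $2$ relative to the uniform probability measure $d\theta$. Third, $\varepsilon_j-j=-\widetilde{\mathcal N}(E_j)$ and $|\overline\rho|\le CNt_0$, so Esseen's smoothing inequality [18] with cutoff $N$ gives

$$\max_j|\varepsilon_j-j|\le\sup_E|\widetilde{\mathcal N}(E)|\le C\int_{t_0}^N\frac{|Z(t)|}{t}\,dt+Ct_0 .\tag{6}$$

## III. THE MANY-BODY LOCALIZED CHAIN

### A. The model

Fix $\xi>0$, and take

$$U=0,\qquad v_S=2^{-r}e^{-2r/\xi},\qquad r:=\max S-\min S .\tag{7}$$

There are $2^{r-1}$ sets with given endpoints at distance $r\geq1$. The effective coupling between these endpoints therefore has size $e^{-r/\xi}$, which is the usual meaning of the decay length [7]. We define

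$$\gamma:=\frac1{\xi\ln2},\qquad n_*:=\frac{N}{L^{\gamma+1/2}} .\tag{8}$$

### B. Main result

**Theorem 1.** Consider the chain (7), unfolded with any $0<b<\gamma$.

(i) If $n\geq N^\epsilon$ for a fixed $\epsilon>0$ and $n\ln L/n_*\to0$, the spectrum is diffusive at range $n$ with $\eta=1$.

(ii) With probability tending to one over the sample and $j$,

$$\frac{\sqrt{n_*}}{\ln L}\le|\varepsilon_j-j|\le\sqrt{n_*}\,(\ln L)^{\gamma+3}.\tag{9}$$

In particular, for every sequence $n(L)$, we have $|\delta_n|\le2\sqrt{n_*}(\ln L)^{\gamma+3}$ with probability tending to one.

*Proof.* See Appendix B.

The saturation does not come from the unfolding. Applied to independent levels, the filter (3) would leave fluctuations of variance $N/L^{b+1/2}$. This exceeds $n_*$ by a power of $L$, whereas Eq. (9) does not depend on $b$.

The exponent has a simple interpretation. At time $t$, couplings of range up to $R=\xi\ln t$ have dephased, and $Z(t)$ resembles a product of $L$ random matrices of size $2^R=t^{1/\gamma}$. If $2^R\gg L$, then $|Z|$ has the Poissonian size $\sqrt N$. If $2^R\ll L$, it is typically far smaller. The time $L^\gamma$ thus plays the role of the shortest period in Berry's theory.

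## IV. ARBITRARY INTERACTIONS

The next result requires neither locality nor randomness of the interaction. Put

$$\nu_0:=2-\frac1{\ln2}=0.557\ldots,\qquad\text{so that}\quad N^{\nu_0}=(4/e)^L .\tag{10}$$

**Theorem 2.** Every model (1) satisfying Eq. (2) is diffusive with $\eta=1$ at range $n=\lfloor N^\nu\rfloor$, for each fixed $0<\nu<\nu_0$.

*Proof.* See Appendix C.

## V. INTERACTIONS OF FINITE RANGE

### A. The Ising limit of the XXZ chain

Without its flip-flop terms, the XXZ chain in a Gaussian field becomes

$$E_\sigma=\sum_{\ell=1}^L\omega_\ell\sigma_\ell+J\sum_{\ell=1}^{L-1}\sigma_\ell\sigma_{\ell+1},\tag{11}$$

with fixed $J\ne0$. To state the result we need an auxiliary Markov chain on $r\in[0,1]$, defined for each angle $\varphi$ with $\sin2\varphi\neq0$. Given $r$, draw an angle $\psi$ with density $(1+r\cos2\varphi\cos\psi)/2\pi$, and move to

$$r'=\sqrt{1-z^2},\qquad z=\frac{r\sin2\varphi\sin\psi}{1+r\cos2\varphi\cos\psi}.\tag{12}$$

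This chain has a unique invariant law $\pi_\varphi$. We define

$$h(\varphi):=\int\pi_\varphi(dr)\,s(r|\cos2\varphi|),\qquad s(x):=\int_0^{2\pi}\frac{d\psi}{2\pi}(1+x\cos\psi)\ln(1+x\cos\psi).\tag{13}$$

**Theorem 3.** For every $\nu\in(0,1)$ outside a countable set, the chain (11) is diffusive at range $\lfloor N^\nu\rfloor$, with parameter given by

$$\frac1{\eta(\nu)}=\frac4\pi\,\Big|\big\{\varphi\in(0,\pi/4):h(\varphi)<(1-\nu)\ln2\big\}\Big| .\tag{14}$$

The function $\eta$ is finite and independent of $J$. It equals $1$ for $\nu\le\nu_0$, is strictly increasing on $[\nu_0,1)$, and diverges as $\nu\to1$.

*Proof.* See Appendix D.

The exponent in Theorem 2 is therefore optimal. Moreover, one Hamiltonian reproduces the long-range law of the plasma model with different values of $\eta$ at different ranges.

### B. Random couplings

**Theorem 4.** In Eq. (1), let $U=0$ and let each $v_S$ be either zero or at least a fixed positive constant. Suppose that each site is coupled to at most $D$ other sites. Then there is $c_D>0$ such that, with probability tending to one,

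$$\max_j|\varepsilon_j-j|\le N^{1/2-c_D}.\tag{15}$$

*Proof.* Only sets with $v_S>0$ are considered. For $t\geq t_0$ the $O(L)$ angles $\theta_S=tJ_S$ have joint density at most $2$, so we may take them uniform.

Choose a set $\mathcal A$ of at least $L/(D+1)^2$ sites whose closed neighborhoods are disjoint. The angles $\phi_\ell:=2\sum_{S\ni\ell}\theta_S$, $\ell\in\mathcal A$, are independent and uniform. Let $p_\ell\in[2^{-D-1},1/2]$ be the fraction of configurations with $\sigma_S=1$ for all $S\ni\ell$. For $A\subset\mathcal A$ and any signs $e_\ell$,

$$\int d\theta\,|Z|^2\prod_{\ell\in A}e^{-ie_\ell\phi_\ell}=N\prod_{\ell\in A}p_\ell .$$

Indeed, expand $|Z|^2$ as a sum over pairs $(\sigma,\sigma')$. The integrals over the fields force $\sigma'$ to be $\sigma$ flipped on $A$. The remaining condition is $\sigma_S=e_\ell$ whenever $\ell\in S\cap A$.

It follows that $P:=\prod_{\ell\in\mathcal A}(1-p_\ell\cos\phi_\ell)$ satisfies

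$$\int d\theta\,|Z|^2P=N\prod_{\ell}(1-p_\ell^2),\qquad\int d\theta\,P^{-1}=\prod_{\ell}(1-p_\ell^2)^{-1/2}.$$

By Cauchy–Schwarz, $\int d\theta\,|Z|\le\sqrt N\prod_\ell(1-p_\ell^2)^{1/4}\le N^{1/2-2c_D}$ for some $c_D>0$. Equation (6) and Markov's inequality give Eq. (15). $\blacksquare$

## VI. DISCUSSION

By Eq. (5), all these models have $\langle|Z(t)|^2\rangle=N[1+o(1)]$ for $|t|\geq t_0$. The disorder-averaged form factor is thus Poissonian even where typical samples are rigid. In that regime the average is carried by rare samples, so a sample of modest size will not reproduce it at large $L$.

The theorems also show that long-range statistics distinguishes systems that agree at shorter ranges. At $n=N^\nu$ with $\nu$ close to one, exponentially decaying couplings give $\eta=1$. A uniform Ising coupling gives $1<\eta<\infty$, and random couplings of bounded range give $\delta_n/\sqrt n\to0$.

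Our results concern the full spectrum of l-bit models with independent Gaussian disorder. We have not proved them for the XXZ chain with flip-flop terms, where the l-bit couplings are expected to be correlated and non-Gaussian. Being asymptotic, they also do not contradict the explanation given in Ref. [3] for its numerical data at $L=14$.

## VII. CONCLUSIONS

Berry saturation does not require a classical limit. In the localized chain (7) it occurs at the range $N/L^{1/2+1/(\xi\ln2)}$, up to logarithms. At exponentially large ranges below this one, single samples obey the Poissonian law. Ranges $N^\nu$ with $0<\nu<2-1/\ln2$ are Poissonian for all the models considered here, and the Ising chain shows that this exponent cannot be increased.

## APPENDIX A: LEVEL COUNTS AND THE $\delta_n$ STATISTIC

### 1. Smooth density and a variance bound

Let $p(E)$ be the probability density of $E_\sigma$ when the couplings are random and $\sigma$ is uniform. It is a mixture of Gaussians of variance $v:=\sum_Sv_S\asymp L$. By Eq. (2), $p\le C/\sqrt L$ and $|p'|\le C/L$ everywhere, and $p\geq c/\sqrt L$ in any bulk region.

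The covariance of $E_\sigma$ and $E_{\sigma'}$ has mean square $\sum_Sv_S^2\le CL$ over pairs, so it is $o(L)$ for almost all pairs. Hence $Z(u/\sqrt L)/N$ has variance $o(1)$ for fixed $u$. Equation (5) gives $\langle|Z(t)|^2\rangle\le N^2e^{-cL\min(t^2,1)}$, and also $|\langle Z(t)\rangle|\le Ne^{-Lt^2/2}$. Fourier inversion and dominated convergence then yield

$$\sup_E|\overline\rho(E)-Np(E)|=o(N/\sqrt L)\quad\text{in probability}.\tag{A1}$$

Fix a sequence $E_0=O(\sqrt L)$, and let $E:=E_0+G$, where $G$ is an independent standard Gaussian variable. Put

$$\Delta:=\frac{n}{Np(E_0)},\qquad T:=\frac1\Delta,\qquad\text{so that}\quad N\Delta\asymp n\sqrt L .$$

For real $f(y)=\int dt\,\hat f(t)e^{ity}$, define

$$X_f:=\sum_\sigma f(E_\sigma-E)=\int dt\,\hat f(t)Z(t)e^{-itE}.$$

If $f\in L^2$ and $\hat f$ vanishes on $|t|<t_0$, then

$$\langle X_f^2\rangle\le CNL^{-1/2}\|f\|_2^2 .\tag{A2}$$

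The diagonal terms obey this bound because $p\le C/\sqrt L$. A pair differing at $r\geq1$ sites contributes a kernel in $(t,t')$ of modulus at most $\exp[-\frac r2(t+t')^2-\frac{L-r+1}2(t-t')^2]$. For $|t|,|t'|\geq t_0$, the sum of these kernels is at most $CNLe^{-t_0^2}e^{-(t-t')^2/4}$. Schur's test finishes the proof of Eq. (A2).

We call $f$ *admissible* if $\hat f(t)=\Delta\,\hat\phi(t\Delta)\,g(t)$. Here $\phi$ is a fixed real function with $\hat\phi\in C_c^\infty(\mathbb R\setminus\{0\})$, and $g$ is a fixed smooth, real, even, periodic function. As $\Delta\to0$,

$$\|f\|_2^2/\Delta\to w:=\|\phi\|_2^2\,\overline{g^2},$$

where the bar denotes the mean over a period. The mass of $f^2$ outside $|y|\le L^{1/4}$ is $o(\Delta)$.

### 2. Reduction to smooth counts

**Lemma 1.** Suppose that $n\to\infty$ and $T/t_0\to\infty$. Assume that, for all $E_0=O(\sqrt L)$ and all admissible $f$ with $g=1$, the variable $X_f/\sqrt n$ converges in law to a centered Gaussian of variance $\|\phi\|_2^2/\eta$. Then the spectrum is diffusive at range $n$ with parameter $\eta$.

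*Proof.* The functions $\phi$ are dense in $L^2$. By Eq. (A2) and the Cramér–Wold device, $[\widetilde{\mathcal N}(E+s\Delta)-\widetilde{\mathcal N}(E)]/\sqrt n$ converges in finite-dimensional law to $B(s)/\sqrt\eta$, for $s\in\mathbb R$.

*Unfolded endpoints.* For $m=sn+o(n)$, define $E'$ by $\overline{\mathcal N}(E')=\overline{\mathcal N}(E)+m$. By Eq. (A1), $E'=E+[s+o(1)]\Delta$ and $dE'/dE=1+o(1)$. Given the sample, the laws of $E'$ and $E+s\Delta$ are therefore close in total variation to that of $E$.

Split $\widetilde{\mathcal N}$ at the frequency $KT$. By Eq. (A2), the fast part has mean square at most $Cn/K$ at $E$, so it is also small in probability at the other two points. The derivative of the slow part has mean square at most $CKn/\Delta^2$ at every point $E+y$. By Cauchy–Schwarz, the slow part changes by $o(\sqrt n)$ in probability between $E+s\Delta$ and $E'$. Letting $K\to\infty$, we may replace $E+s\Delta$ by $E'$.

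*Inversion.* Let $j_0:=\mathcal N(E)$, and let $E'$ correspond to $m+y\sqrt n$, with $m$ an integer. Then

$$E_{j_0+m}\le E'\iff\widetilde{\mathcal N}(E')-\widetilde{\mathcal N}(E)\geq-y\sqrt n .$$

Hence $[\varepsilon_{j_0+m}-\overline{\mathcal N}(E)-m]/\sqrt n$ converges to $-B(s)/\sqrt\eta$, jointly for finitely many $m$.

*Uniform index.* Now draw $E_0$ from $p$, and put $j=j_0+i$ with $i$ uniform in $\{1,\dots,n\}$. The increments after $j$ have the required Brownian limit. Given the sample, the probability of a value $j$ is $n^{-1}\Pr(E_{j-n}\le E<E_j)$. By Eq. (A1) and the previous step, this is $[1+o(1)]/N$ at the drawn value, with probability tending to one. Thus $j$ is asymptotically uniform in total variation, jointly with the sample.

*Single samples.* Let $\Phi_j$ be a bounded continuous function of finitely many rescaled increments after $j$. Since $n=o(N)$, its average over $j$ equals, up to $o(1)$, the average of $M^{-1}\sum_{i<M}\Phi_{j+iKn}$. For a large fixed integer $K$, these $M$ terms are asymptotically independent. The average over $j$ therefore differs from its Brownian value by at most $C/\sqrt M+o(1)$ in mean. Let $M\to\infty$. $\blacksquare$

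### 3. The Gaussian terms

Expand $\langle X_f^k\rangle$ over tuples $(\sigma^1,\dots,\sigma^k)$. The *columns* of a tuple are the vectors $c_\ell=(\sigma^1_\ell,\dots,\sigma^k_\ell)$. Its *span* $V\subset\mathbb R^k$ is generated by the columns and $\mathbf 1=(1,\dots,1)$. Put $d:=k-\dim V$. The variance $Q(\mathbf t)$ of $\sum_it_i(E_{\sigma^i}-E)$ satisfies

$$Q(\mathbf t)\geq(\mathbf 1\cdot\mathbf t)^2+\sum_\ell(c_\ell\cdot\mathbf t)^2\geq c\,\operatorname{dist}(\mathbf t,V^\perp)^2.\tag{A3}$$

For admissible $f$, each tuple therefore contributes at most

$$\int d\mathbf t\,\prod_i|\hat f(t_i)|\,e^{-Q/2}\le C\Delta^{k-d}.\tag{A4}$$

We call $V$ a *pairing* if it consists of the vectors constant on the blocks of a partition into pairs.

**Lemma 2.** Let $f$ be admissible, $n\geq N^\epsilon$ and $T\geq t_0$. Each pairing contributes $n^{k/2}[w^{k/2}+o(1)]$ to $\langle X_f^k\rangle$. Every other span with $d\geq k/2$ contributes $o(n^{k/2})$.

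*Proof.* Some $k-d$ coordinates parametrize $V$, so it contains at most $2^{k-d}$ sign vectors. By Eq. (A4), its contribution is at most $C(n\sqrt L)^{k-d}$. This is negligible if $d>k/2$.

Let $d=k/2$. If $V$ contains fewer than $2^{k/2}$ sign vectors, we gain a factor $e^{-cL}$. Otherwise each coordinate is a linear form that takes only the values $\pm1$ on a cube, so it is $\pm$ one of the parametrizing coordinates. Since $\mathbf 1\in V$, the sign is positive. Thus $V$ corresponds to a partition with $k/2$ blocks. A singleton block forces $Q\geq cT^2$ on the support of the integrand, and we gain $e^{-cT^2}$. Only pairings remain.

A pairing contributes $\sum\langle\prod_{i\le k/2}f^2(E_{\sigma^i}-E)\rangle$, summed over $(k/2)$-tuples of full span. The joint density of the arguments is always bounded by $C$. It is at most $CL^{-k/4}$ except for an exponentially small fraction of tuples. For almost all tuples the covariance matrix is $v[I+o(1)]$, so the density factorizes up to $o(L^{-k/4})$. The sum is therefore

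$$\Big[N\int dy\,f^2(y)\,p(E_0+y)\Big]^{k/2}+o(n^{k/2})=n^{k/2}[w^{k/2}+o(1)].\qquad\blacksquare$$

## APPENDIX B: PROOF OF THEOREM 1

### 1. Long times

**Lemma 3.** Let $Z_m$ be the trace for the chain (7) on $m\le L$ sites. If $2\le R\le\min(m,2\log_2L)$ and $|t|\geq e^{R/\xi}\ln L$, then

$$\langle|Z_m(t)|^{2k}\rangle\le C_k\,2^{mk}\exp(C_km2^{-R}).\tag{B1}$$

This remains true if any couplings of diameter at least $R$ are deleted.

*Proof.* The moment is the sum, over $\sigma^1,\dots,\sigma^k,\tau^1,\dots,\tau^k$, of

$$\exp\Big(-\frac{t^2}2\sum_Sv_Sa_S^2\Big),\qquad a_S:=\sum_i(\sigma^i_S-\tau^i_S).$$

Call a window $I$ of $R$ consecutive sites *balanced* if the restrictions of the $\sigma^i$ to $I$ form the same multiset as those of the $\tau^i$. If it is not balanced, Parseval's identity gives $\sum_{S\subset I}a_S^2\geq2^{R+1}$.

Put $\lambda:=e^{-2/\xi}/2$. A set of diameter $r<R$ lies in at most $R-r$ windows, and $v_S=\lambda^r\geq(R-r)\lambda^R$. Each unbalanced window therefore costs a factor $\exp(-t^2e^{-2R/\xi})\le e^{-\ln^2L}$.

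Fix the $\sigma^i$ and build the $\tau^i$ from left to right. The first window has total weight at most $k!+2^{kR}e^{-\ln^2L}\le C_k$. Say that a *split* occurs at $\ell$ if two of the $\sigma^i$ agree on the preceding $R-1$ sites and differ at $\ell$. Without a split, at most one choice of $(\tau^i_\ell)_i$ balances the window ending at $\ell$. In any case there are only $2^k$ choices. The total weight is thus at most

$$C_k\,2^{k\,\#\text{splits}}\,(1+2^ke^{-\ln^2L})^m .$$

It remains to average over uniform $\sigma^i$. For one pair, a split has probability $2^{-R}$. Splits less than $R$ sites apart are incompatible, and the others are independent. Hence $x^{\#\text{splits}}$ has mean at most $(1+x2^{-R})^m$ for any $x\geq1$. Hölder's inequality over the pairs gives Eq. (B1). $\blacksquare$

*Proof of part (i).* Here $T\gg L^\gamma\ln L$. Lemma 3 with $m=L$ and $R=\lceil\log_2L\rceil$ gives $\langle|Z(t)|^k\rangle\le C_kN^{k/2}$ for $|t|\geq cT$. By Lemmas 1 and 2 and the method of moments, it suffices to show that spans with $d<k/2$ contribute $o(n^{k/2})$.

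Let $V_0\subset V$ be generated by the columns that occur at least $\epsilon'L$ times, where $\epsilon'>0$ is small. There are at most $N^{k/2-1/4}$ tuples with $\dim V_0<k/2$. They are negligible by Eq. (A4).

For the other tuples, fix $(V,V_0)$. Equation (A3) gives

$$Q\geq Q_0:=c\operatorname{dist}(\mathbf t,V^\perp)^2+cL\operatorname{dist}(\mathbf t,V_0^\perp)^2 .$$

Since the energies are centered, all terms in $\langle\prod_iZ(t_i)\rangle$ are positive. Therefore

$$\sum_{\text{tuples}}e^{-Q/2}\le e^{-Q_0/4}\Big\langle\prod_iZ(t_i/\sqrt2)\Big\rangle\le CN^{k/2}e^{-Q_0/4}.$$

The integral of $e^{-Q_0/4}$ over $|\mathbf t|\le CT$ is at most $CT^dL^{-k/4}$. The contribution is then bounded by

$$C\Delta^kN^{k/2}T^dL^{-k/4}\le Cn^{k/2}T^{d-k/2}=o(n^{k/2}).\qquad\blacksquare$$

### 2. Short times

**Lemma 4.** For $t_0\le t\le t_1:=L^\gamma/(\ln L)^{2\gamma+4}$, we have $\langle|Z(t)|\rangle\le C\sqrt N\,e^{-c\ln^2L}$.

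*Proof.* We may take the angles $\theta_\ell=t\omega_\ell$ uniform. Put

$$R:=\lfloor\xi\ln(t/\ln L)\rfloor,\qquad R':=\lceil\xi\ln t\rceil,\qquad R_0:=\lceil\ln^2L\rceil,\qquad m:=2^R .$$

Then $m\geq L^c$ and $L/m\geq(\ln L)^{2+4/\gamma}$. Delete all couplings of diameter at least $R_0$. By Parseval's identity in $\theta$, this changes $Z$ by a quantity of mean square at most $CNt^2Le^{-2R_0/\xi}$, which is within the claimed bound.

Cut the chain into $\lfloor L/m\rfloor$ segments of $m$ sites. Call a site *frozen* if it is left over, or is among the first or last $R_0$ sites of a segment. Average $|Z|^2/N$ over the frozen angles. This forces the two configurations in the double sum to agree at all frozen sites. Couplings not contained in a segment then cancel, and we obtain a product of independent copies of

$$M:=2^{-m}{\sum_{\sigma,\sigma'}}'e^{it(E_\sigma-E_{\sigma'})}\geq0 .$$

The sum runs over configurations of one segment that agree at its frozen sites. Jensen's inequality gives

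$$\langle|Z|\rangle\le\sqrt N\,\langle\sqrt M\rangle^{\lfloor L/m\rfloor}.\tag{B2}$$

We have $\langle M\rangle=1$. Since $M$ is a conditional average of $|Z_m|^2/2^m$, Lemma 3 gives $\langle M^3\rangle\le C$.

Next, $\langle M^2\rangle$ is $4^{-m}$ times a sum of nonnegative weights over $(\sigma,\sigma',\tau,\tau')$. The terms with $\sigma'=\sigma$ and $\tau'=\tau$ contribute $1$.

To find further terms, take unfrozen sites $x<y$ and put $A=[x,y]$. Require $\sigma$ and $\tau$ to differ at $x$ and $y$, and to agree on the $R'$ sites on either side of $A$. A fraction $4^{-R'-1}$ of all pairs qualifies. Obtain $\sigma',\tau'$ by exchanging $\sigma$ and $\tau$ on $A$. Different intervals give different terms, because $x$ and $y$ are the extreme sites where $\sigma'\ne\sigma$. Moreover,

$$\sigma_S+\tau_S-\sigma'_S-\tau'_S=(\sigma_{S\cap A}-\tau_{S\cap A})(\sigma_{S\setminus A}-\tau_{S\setminus A}).$$

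This vanishes unless $S$ straddles one of the two stretches of agreement. Such sets have total variance at most $C\sum_{r>R'}(r-R')e^{-2r/\xi}\le C/t^2$, so each of these terms has weight at least $c$. Summing over $x,y$ gives

$$\operatorname{Var}M\geq cm^24^{-R'}\geq c(\ln L)^{-2/\gamma}.$$

Finally, by Cauchy–Schwarz,

$$(\operatorname{Var}M)^2\le\langle(\sqrt M-1)^2\rangle\,\langle(\sqrt M+1)^6\rangle\le C\big(1-\langle\sqrt M\rangle\big).$$

Thus $\langle\sqrt M\rangle\le1-c(\ln L)^{-4/\gamma}$, and Eq. (B2) proves the lemma. $\blacksquare$

*Proof of part (ii).* By Lemma 4, times up to $t_1$ contribute $o(\sqrt{n_*})$ to $\widetilde{\mathcal N}$ in mean, uniformly in energy. By Eq. (A2), later times contribute a mean square of at most $CN/(\sqrt Lt_1)=Cn_*(\ln L)^{2\gamma+4}$. Put $y:=\frac12\sqrt{n_*}(\ln L)^{\gamma+3}$. The bulk energies with $|\widetilde{\mathcal N}|\geq y$ then occupy an unfolded length $o(N)$, in probability.

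By Eqs. (5) and (6), $\max_j|\varepsilon_j-j|=o(N)$ in probability, so we may work inside a large bulk region. If $\varepsilon_j>j+2y$, then $\widetilde{\mathcal N}\le-y$ wherever $\overline{\mathcal N}\in[j+y,j+y+1]$. The case $\varepsilon_j<j-2y$ is symmetric. Hence only $o(N)$ indices violate the upper bound in Eq. (9).

For the lower bound, apply part (i) with $n=\lfloor n_*/(\ln L)^{3/2}\rfloor$. For fixed $K$, the numbers $\varepsilon_{j+in}-(j+in)$, $0\le i<K$, differ pairwise by amounts of order $\sqrt n\gg\sqrt{n_*}/\ln L$. With probability tending to one, at most one of them violates the lower bound. Their laws agree up to $o(1)$ in total variation, so each does so with probability at most $1/K+o(1)$. Let $K\to\infty$. $\blacksquare$

## APPENDIX C: PROOF OF THEOREM 2

We condition on all couplings except the fields and absorb them into $U$. By Eq. (2), the mean square of the new $U$ is $O(L)$ in probability. It thus suffices to treat deterministic interactions. Write $Z(t)=\mathcal Z_t(t\omega)$, where

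$$\mathcal Z_t(\theta):=\sum_\sigma e^{itU(\sigma)}e^{i\sigma\cdot\theta},\qquad\|\mathcal Z_t\|_2^2=N .$$

High moments may now be dominated by rare samples, so we must truncate $\mathcal Z_t$. The following inequality of Brascamp–Lieb type controls the resulting terms.

### 1. A multilinear inequality

Let $F_1,\dots,F_k$ be trigonometric polynomials on the torus $\mathbb T^L$. Let $V\subset\mathbb R^k$ be a rational subspace of codimension $d$, and let $\mathbb T_V\subset\mathbb T^k$ be the annihilator of $V\cap\mathbb Z^k$. Define

$$\Gamma_V:=\sum\prod_i\hat F_i(m^i)=\int_{(\mathbb T_V)^L}\prod_iF_i(\theta^i).$$

The sum runs over $m^1,\dots,m^k\in\mathbb Z^L$ whose columns all lie in $V$, and the integral uses the Haar probability measure.

**Lemma 5.** There are sets $B_1,B_2\subset\{1,\dots,k\}$ of size $d$, depending only on $V$, such that

$$|\Gamma_V|\le\prod_{i\in B_1\triangle B_2}\|F_i\|_2\prod_{i\in B_1\cap B_2}\|\hat F_i\|_\infty\prod_{i\notin B_1\cup B_2}\|F_i\|_\infty .\tag{C1}$$

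If $V$ is a pairing, they are complementary.

*Proof.* Call a set of indices independent if it supports no nonzero vector of $V$. This defines a matroid of rank $d$. The matroid union theorem [19] states that the maximum of $|B_1\cup B_2|$ over two bases equals $\min_I(k-|I|+2\operatorname{rk}I)$. Take optimal $B_1,B_2$ and $I$. Equality implies that $B_1\cap I$ and $B_2\cap I$ are disjoint bases of $I$, and that $I^c\subset B_1\cup B_2$. For a pairing, the maximum is $k$.

Condition on $(\theta^i)_{i\in I}$. The conditional mean of $\prod_{i\notin I}F_i$ is bounded by $\sum\prod_{i\notin I}|\hat F_i(m^i)|$. Here the columns range over the projection $V'$ of $V$ onto the coordinates in $I^c$.

For $a=1,2$, a vector of $V'$ is determined by its coordinates in $I^c\setminus B_a$. Indeed, if they vanish, it lifts to a vector of $V$ supported in $I\cup B_a$. Subtracting a vector of $V$ supported in $I$ makes this lift supported in $B_a$, and hence zero. The two sets $I^c\setminus B_a$ are disjoint, and the rest of $I^c$ is $B_1\cap B_2$. Cauchy–Schwarz in the sum gives the factors of Eq. (C1) with $i\notin I$.

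For each $a$, the variables $\theta^i$ with $i\in B_a\cap I$ are independent and uniform. Cauchy–Schwarz in the remaining integral gives the factors with $i\in I$. $\blacksquare$

### 2. A central limit theorem

**Lemma 6.** Let $n=\lfloor N^\nu\rfloor$ with $0<\nu<1$, and let $f$ be admissible. Suppose that for some fixed $\beta>0$, with $\zeta:=e^{-\beta L}$,

$$\int d\theta\,|\mathcal Z_t|^2\,\mathbf 1\{|\mathcal Z_t|^2>\zeta^2NT\}\le\zeta^2N\qquad\text{for all }t\in\operatorname{supp}\hat f.\tag{C2}$$

Then $X_f/\sqrt n$ converges in law to a centered Gaussian of variance $w$.

*Proof.* Decrease $\beta$ so that $\zeta^2N/T\geq1$. Let $\mathcal K$ be the product Fejér kernel, with Fourier coefficients $\prod_\ell(1-|m_\ell|/L)_+$, and define

$$F_t:=(1-1/L)^{-L}\,\mathcal K*\big(\mathcal Z_t\,\mathbf 1\{|\mathcal Z_t|^2\le\zeta^2NT\}\big).$$

Without the indicator, this operation would return $\mathcal Z_t$. By Eq. (C2), the discarded part has $L^1$ norm at most $\zeta\sqrt{N/T}$. Consequently,

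$$\|F_t-\mathcal Z_t\|_2\le4\zeta\sqrt N,\qquad\|F_t\|_\infty\le4\zeta\sqrt{NT},\qquad\|\hat F_t\|_\infty\le5\zeta\sqrt{N/T}.\tag{C3}$$

For any functions $Y_t$ on the torus, averaging over $E$ produces the kernel $e^{-(t-t')^2/2}$ and gives

$$\Big\langle\Big|\int dt\,\hat f(t)Y_t(t\omega)e^{-itE}\Big|^2\Big\rangle\le C\Delta\sup_t\|Y_t\|_2^2 .\tag{C4}$$

We may therefore replace $\mathcal Z_t$ by $F_t$ in $X_f$, with an error $o(\sqrt n)$. The new variable is still real.

Expand its $k$th moment over tuples $(m^1,\dots,m^k)$ and group them by their span $V$, defined as in Appendix A. The entries are smaller than $L$ in modulus, so there are at most $L^C$ spans, and Eq. (A3) holds with $L^{-C}$ in place of $c$. Outside a tube of radius $L^{C'}$ around $V^\perp$, each Gaussian factor is below $e^{-L^2}$. There are only $e^{O(L\ln L)}$ tuples, so this region is negligible. The relevant part of the tube has volume at most $L^CT^d$.

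Inside the tube, apply Lemma 5 to the translates $F_{t_i}(\cdot+t_i\omega)$. By inclusion–exclusion, the sum over tuples with span exactly $V$ is a combination of the $\Gamma_W$ with $W\subset V$. Chains of subspaces have length at most $k$, so the total size of the coefficients is at most $L^C$. Each $\Gamma_W$ is an average of $\Gamma_V$ over translates of the functions, so it obeys the bound (C1) for $V$.

Put $a:=|B_1\cap B_2|$ and $a':=k-|B_1\cup B_2|$, so that $a'-a=k-2d$. By Eq. (C3), the span $V$ contributes at most

$$L^C\Delta^kT^d\,N^{k/2}\,T^{k/2-d}\,\zeta^{a+a'}\le L^{C}n^{k/2}\zeta^{a+a'} .$$

This is negligible unless $a=a'=0$. In that case $d=k/2$, and Eq. (C1) involves only $L^2$ norms. We may then restore $\mathcal Z_t$ in each factor, at a cost $L^Cn^{k/2}\zeta$. The remaining spans include all pairings, so Lemma 2 yields the Gaussian moments. $\blacksquare$

### 3. Verification of the hypothesis

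For $q>1$, put $\mu(q):=\int_0^{2\pi}(1+\cos\psi)^q\,d\psi/2\pi$. The mean of $(1+r\cos\psi)^q$ is even and convex in $r$, so on $[-1,1]$ it is largest at $r=1$. For complex $x,y$ this gives

$$\int\frac{d\theta}{2\pi}|xe^{i\theta}+ye^{-i\theta}|^{2q}\le\mu(q)(|x|^2+|y|^2)^q\le2^{q-1}\mu(q)(|x|^{2q}+|y|^{2q}).$$

Applying this at each site, we obtain $\int d\theta\,|\mathcal Z_t|^{2q}\le N^q\mu(q)^L$ for every $U$ and $t$. The left side of Eq. (C2) is thus at most $N\mu(q)^L(\zeta^2T)^{1-q}$.

Now $\mu(1)=1$ and $\mu'(1)=1-\ln2$, while $L^{-1}\ln T\to(1-\nu)\ln2$. The last number exceeds $1-\ln2$ exactly when $\nu<\nu_0$. Choosing $q$ close to $1$, and then $\beta$ small, proves Eq. (C2). Lemmas 6 and 1 give Theorem 2. $\blacksquare$

## APPENDIX D: PROOF OF THEOREM 3

Put $\varphi=Jt$ and $u_1=(1,1)/\sqrt2$, and define

$$u_{\ell+1}(\pm)=2^{-1/2}\big[e^{i(\theta_\ell\pm\varphi)}u_\ell(+)+e^{-i(\theta_\ell\pm\varphi)}u_\ell(-)\big].$$

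Write $r_\ell e^{i\psi_\ell}:=2u_\ell(+)\overline{u_\ell(-)}\,e^{2i\theta_\ell}/|u_\ell|^2$. Then $|u_{\ell+1}(\pm)|^2=\frac12|u_\ell|^2[1+r_\ell\cos(\psi_\ell\pm2\varphi)]$, and

$$\frac{|\mathcal Z_t|^2}{N}=(1+r_L\cos\psi_L)\prod_{\ell<L}(1+r_\ell\cos2\varphi\cos\psi_\ell).\tag{D1}$$

Each factor has mean one over its last angle. Under the probability measure $\mathbb Q:=|\mathcal Z_t|^2d\theta/N$, the sequence $r_\ell$ is therefore the Markov chain (12).

*Concentration.* Suppose that $|\sin2\varphi|\geq c$. The density of $\psi$ is then bounded below, so one step leads to $r\geq1/2$ with probability bounded below. From such an $r$, the map $\psi\mapsto z$ has bounded derivative and covers a fixed interval around zero. The two-step transition laws thus dominate a fixed nonzero measure, which is Doeblin's condition.

Under this condition the invariant law is unique. Moreover, the time average of a bounded function deviates by a fixed amount from its invariant mean with exponentially small probability, uniformly in the initial state [20]. We apply this to the pairs $(r_\ell,\psi_\ell)$. The first factor of Eq. (D1) lies in $[e^{-\epsilon L},2]$ except with $\mathbb Q$-probability at most $e^{-\epsilon L}$. For every $\epsilon>0$ we conclude that

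$$\mathbb Q\Big(\Big|\frac1L\ln\frac{|\mathcal Z_t|^2}N-h(\varphi)\Big|>\epsilon\Big)\le Ce^{-cL},\tag{D2}$$

uniformly on compact sets where $\sin2\varphi\ne0$.

*Properties of $h$.* The function $h$ depends only on $|\cos2\varphi|$. It is continuous, because the transition law is continuous in $(r,\varphi)$ and the invariant law is unique. Since $s$ increases strictly from $s(0)=0$ to $s(1)=1-\ln2$, we have $h(\pi/4)=0$ and $0<h<1-\ln2$ on $(0,\pi/4)$.

The denominator in Eq. (12) is below $\epsilon$ with probability at most $\epsilon$. Hence $r'\to1$ in probability as $\varphi\to0$, and $h(\varphi)\to1-\ln2$. These facts and the intermediate value theorem give all the stated properties of $\eta$.

*The limit law.* Put $h_\nu:=(1-\nu)\ln2$. The set $\{h=h_\nu\}$ has measure zero for all but countably many $\nu$; fix such a $\nu$. Choose a smooth, even, periodic partition of unity $g_-+g_0+g_+=1$. We take $g_-$ and $g_+$ supported in compact subsets of $\{h<h_\nu\}$ and $\{h>h_\nu\}$, respectively, away from the zeros of $\sin2\varphi$. The mean $\overline{g_0^2}$ can be made arbitrarily small.

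For admissible $f$ with $g=1$, multiplying $\hat f(t)$ by these functions of $Jt$ gives $X_f=X_-+X_0+X_+$. Equation (A2) shows that $\limsup\langle X_0^2\rangle/n\le C\,\overline{g_0^2}$. On the support of $g_-$, Eq. (D2) implies Eq. (C2). By Lemma 6, $X_-/\sqrt n$ is asymptotically Gaussian with variance $\|\phi\|_2^2\,\overline{g_-^2}$.

On the support of $g_+$, split $\mathcal Z_t$ at the level $|\mathcal Z_t|^2=e^{2\beta L}NT$, with $\beta>0$ small. By Eq. (D2), the lower part has squared $L^2$ norm at most $CNe^{-cL}$, and it is negligible by Eq. (C4). The upper part has $L^1$ norm at most $e^{-\beta L}\sqrt{N/T}=o(\sqrt n)$, and $\int|\hat f|\le C$. Hence $X_+/\sqrt n\to0$ in probability.

As $\overline{g_0^2}\to0$, the mean $\overline{g_-^2}$ tends to the right side of Eq. (14). Lemma 1 completes the proof. $\blacksquare$

## REFERENCES

[1] M. V. Berry and M. Tabor, Proc. R. Soc. A **356**, 375 (1977).

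[2] M. V. Berry, Proc. R. Soc. A **400**, 229 (1985).

[3] Á. L. Corps and A. Relaño, *Long-range level correlations in quantum systems with finite Hilbert space dimension*, arXiv:2010.06489.

[4] A. Relaño, J. M. G. Gómez, R. A. Molina, J. Retamosa, and E. Faleiro, Phys. Rev. Lett. **89**, 244102 (2002).

[5] E. Bogomolny, U. Gerland, and C. Schmit, Phys. Rev. E **59**, R1315 (1999).

[6] M. Serbyn, Z. Papić, and D. A. Abanin, Phys. Rev. Lett. **111**, 127201 (2013).

[7] D. A. Huse, R. Nandkishore, and V. Oganesyan, Phys. Rev. B **90**, 174202 (2014).

[8] H. Bauke and S. Mertens, arXiv:cond-mat/0404470.

[9] C. Borgs, J. Chayes, S. Mertens, and C. Nair, arXiv:cond-mat/0508600.

[10] A. Bovier and I. Kurkova, arXiv:cond-mat/0504366.

[11] W. De Roeck and A. Hannani, arXiv:2506.13511.

[12] Z. Kabluchko, arXiv:1005.3207.

[13] R. Prakash and A. Pandey, Phys. Rev. E **93**, 052225 (2016).

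[14] L. Campos Venuti, J. Odavić, and A. Hamma, arXiv:2505.05199; O. Martin, S. N. Majumdar, and L. Foini, arXiv:2610.41393.

[15] A. Chan, A. De Luca, and J. T. Chalker, Phys. Rev. Research **3**, 023118 (2021).

[16] B. Derrida, Phys. Rev. B **24**, 2613 (1981); Physica A **177**, 31 (1991).

[17] S. J. Garratt and J. T. Chalker, Phys. Rev. X **11**, 021051 (2021); A. M. Dalzell, N. Hunter-Jones, and F. G. S. L. Brandão, PRX Quantum **3**, 010333 (2022).

[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Sec. XVI.3.

[19] J. Oxley, *Matroid Theory*, 2nd ed. (Oxford University Press, 2011), Chap. 11.

[20] P. W. Glynn and D. Ormoneit, Statist. Probab. Lett. **56**, 143 (2002).
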